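\documentclass[a4paper,10pt]{article}
\usepackage[left=34mm,right=34mm,top=32mm,bottom=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Solving General Quadratic Programs at the Full Refinement Rate\\ using Bounded Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Iterative refinement computes accurate solutions of quadratic programs (QPs) from repeated calls to a solver with a fixed tolerance $\epsilon$. Weber, Sager and Gleixner showed that for strictly convex QPs the primal iterates converge linearly with the factor $\epsilon^{1/2}$. The data of their subproblems can grow exponentially. We present a new refinement algorithm that improves this result in three respects.

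First, the factor becomes $\epsilon$, it holds for primal and dual iterates, and the Hessian may be any symmetric matrix. No regularity condition is needed. The earlier algorithm does not attain this factor even on strictly convex QPs.
Second, all subproblems are convex, and their data and solutions are bounded independently of $\epsilon$, the iteration, and the cost, right-hand side and bound vectors. A fixed word length therefore suffices for the solver.
Third, for convex QPs the rate sets in after polynomially many calls, and a relative residual $\delta$ is reached with $O(\log^2(1/\delta))$ calls, uniformly in these vectors.

\section{Introduction}\label{sec:intro}

Solvers for quadratic programs (QPs) work in floating-point arithmetic and satisfy the Karush-Kuhn-Tucker (KKT) conditions only up to a tolerance $\epsilon$. If more accuracy is needed, the solver can be called again on a magnified problem that describes the remaining error. This is iterative refinement. It is classical for linear equations~\cite{Wil} and was developed for linear programs (LPs) by Gleixner, Steffy and Wolter~\cite{GSW}. Gleixner and Steffy~\cite{GS} analyzed the convergence of the LP iterates and used it to obtain exact solutions.

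Weber, Sager and Gleixner~\cite{WSG} carried the method over to QPs. Their algorithm IQPR has a parameter $\tilde\epsilon\ge\epsilon$, which equals $\epsilon$ unless the user limits the growth of the scaling factors. For strictly convex QPs their convergence analysis gives
\begin{equation}\label{eq:old}
 \|x_k-x^*\|\le C\,\tilde\epsilon^{\,k/2}
\end{equation}
after $k$ solver calls. For singular or indefinite Hessians they bound the residuals only. We know of no later improvement of~\eqref{eq:old}.

A second limitation concerns the solver. The magnified problems have ever larger data, but must be solved to the same absolute tolerance. Eifler, Nicolas-Thouvenin and Gleixner~\cite{ENG} point out that a double-precision LP solver cannot be expected to meet such a specification on all inputs, and they raise the working precision when necessary. Graven and Nannicini~\cite{GN} show that also the solutions of the refined LPs can grow exponentially.

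For LPs, proximity theorems give ways around this problem. Dadush, Natura and V\'egh~\cite{DNV} combine exact linear algebra with approximate solves whose relative accuracy depends only on the constraint matrix. Cole, Hertrich, Tao and V\'egh~\cite{CHTV} give a first-order method whose cost is polynomial in a condition number of this matrix and cubic in the number of digits. Related algorithms for strictly convex and for separable convex QPs~\cite{GSa,CLM} rely on exact solutions of their subproblems.

We give a refinement algorithm that achieves
\begin{equation}\label{eq:new}
 \|(x_k,y_k)-(x^*,y^*)\|\le\epsilon^{\,k-k_0}\qquad(k\ge k_0)
\end{equation}
for every feasible and bounded QP, where $(x^*,y^*)$ is a KKT pair. The solver has to deliver the same accuracy as in~\cite{WSG}, but only on convex problems whose data and solutions lie in a fixed range. For a positive semi-definite Hessian, $k_0$ is at most quadratic in the encoding length. Outside of the solver we use only matrix products and componentwise operations, so no linear system is solved in rational arithmetic.

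The final phase of the algorithm refines the linear system that belongs to one active set, in the manner of~\cite{GSW,GS}. The main difficulty is to find a correct active set with bounded subproblems. Our tool for this is an exchange step. It takes one point with a small primal residual and one with a small dual residual, and merges them with a single bounded solver call. We apply it on a two-dimensional grid of primal and dual scales. The idea of scaling both sides separately is familiar from network flows~\cite{AGOT} and LP~\cite{GSW,DNV}. For QPs it multiplies the Hessian by the ratio of the two scales~\cite{WSG}, which is unbounded. We avoid this by giving the dual problem its own copy of the primal variables, as in Dorn's duality~\cite{Dorn}.

Section~\ref{sec:scaling} introduces this formulation and proves the proximity theorem behind the exchange step. Section~\ref{sec:alg} contains the algorithm and its analysis, which ends with the proof of~\eqref{eq:new} in Theorem~\ref{th:main}. Section~\ref{sec:sharp} discusses the sharpness of both rates and the word length of the solver, and Section~\ref{sec:concl} lists open questions.

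Throughout, $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\one$ is the all-ones vector. Inequalities and minima of vectors are meant componentwise. We write $g=g^+-g^-$ for the splitting into positive and negative parts.

\section{Primal and Dual Scaling of Quadratic Programs}\label{sec:scaling}

\begin{definition}[Quadratic program]\label{def:qp}
For rational data $Q=Q^T\in\mathbb Q^{n\times n}$, $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $c,l\in\mathbb Q^n$, the associated QP is
\begin{equation}\label{P}\tag{$P$}
 \min_x\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge l .
\end{equation}
We call it convex if $Q\succeq0$. A KKT pair is a pair $(x,y)$ such that $x$ is feasible and $z=Qx+c-A^Ty$ satisfies $z\ge0$ and $z^T(x-l)=0$.
\end{definition}

The input QP is always assumed to be feasible and bounded below. Such a QP has a minimizer~\cite{FW}, and hence a KKT pair. After a translation we may assume $l=0$ for the input QP. The subproblems will have other lower bounds.

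Let $N=3n+m$. For $v=(x,z,w,y)\in\mathbb R^N$ with $x,z,w\in\mathbb R^n$ we define
\[
 M_Pv=\begin{pmatrix}Ax\\ Q(x-w)\end{pmatrix},\qquad
 M_Dv=A^Ty+z-Qw,\qquad
 M=\begin{pmatrix}M_P\\M_D\end{pmatrix}.
\]
The vector $w$ is the dual copy of $x$. The coupling $Qx=Qw$ is counted among the \emph{primal} equations.

\begin{definition}[Approximate solution]
The vector $v$ is complementary if $x\ge0$, $z\ge0$ and $x^Tz=0$. It is an $(\alpha,\beta)$-solution if it is complementary and
\[
 \|M_Pv-(b,0)\|\le\alpha,\qquad \|M_Dv-c\|\le\beta .
\]
\end{definition}

The KKT pairs are exactly the $(x,y)$-parts of the $(0,0)$-solutions.

We fix an integer $K\ge N$ such that
\begin{equation}\label{eq:K}
 \|M\|\le K,\qquad \|F^{-1}\|\le K\ \text{ for every nonsingular square submatrix $F$ of $M$,}
\end{equation}
and such that \eqref{eq:K} also holds with $Q$ replaced by the identity. This number depends only on $Q$ and $A$, and it is an input of the algorithm. If $L$ is the binary encoding length of~\eqref{P}, Cramer's rule provides an explicit choice with $\log K=O(L)$.

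The first part of the next lemma is a standard consequence of conformal decomposition~\cite{Roc} and a form of Hoffman's bound~\cite{Hof}.

\begin{lemma}[Conformal decomposition]\label{le:dec}
Let $E$ be a submatrix of $M$. Every vector $d$ can be written as $d=h+e$, where $Eh=0$, $\|e\|\le K\|Ed\|$, and $h_i$ and $e_i$ lie between $0$ and $d_i$ for all $i$. If $Q\succeq0$, $E=M$, and $d$ is a difference of two complementary vectors, then the blocks of $h$ satisfy
\begin{equation}\label{eq:ker}
 Ah_x=0,\qquad Qh_x=Qh_w=0,\qquad h_z=-A^Th_y .
\end{equation}
\end{lemma}
\begin{proof}
Consider the vectors $u$ with $Eu=Ed$ such that each $u_i$ is zero or has the sign of $d_i$. They form a pointed polyhedron that contains $d$. Hence $d=e+h$, where $e$ is a convex combination of vertices and $h$ is a recession direction. This gives $Eh=0$ and the sign conditions. The support of a vertex belongs to linearly independent columns of $E$. So each vertex has norm at most $K\|Ed\|$ by~\eqref{eq:K}.

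For complementary $v,v'$ we have $(x_i-x_i')(z_i-z_i')=-x_iz_i'-x_i'z_i\le0$. Together with the sign conditions, this yields for $d=v-v'$
\begin{equation}\label{eq:signs}
 h_{x,i}h_{z,i}\le0,\qquad h_{x,i}d_{z,i}\le0,\qquad d_{x,i}h_{z,i}\le0\qquad\text{for all }i.
\end{equation}
The equation $Mh=0$ reads $Ah_x=0$, $Qh_w=Qh_x$ and $h_z=Qh_w-A^Th_y$. Thus $h_x^TQh_x=h_x^Th_z\le0$. Since $Q\succeq0$, we get $Qh_x=0$, and \eqref{eq:ker} follows.
\end{proof}

If $Q$ is positive definite, \eqref{eq:ker} forces $h_x=0$. Decomposing the difference between a $(\delta,\delta)$-solution and a $(0,0)$-solution then gives
\begin{equation}\label{eq:pd}
 \|x-x^*\|\le K\delta
\end{equation}
for the unique minimizer $x^*$.

The following theorem shows that primal and dual residuals can be corrected independently, each on its own scale. Proximity results for perturbed convex QPs go back at least to~\cite{GSb,KT}. We need a version that controls both sides at the same point.

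\begin{theorem}[Separate proximity]\label{th:prox}
Let $Q\succeq0$, let $v^1,v^2$ be complementary, and let $s\ge K\|M_P(v^1-v^2)\|$ and $t\ge K\|M_D(v^1-v^2)\|$. Then there is a complementary $v^\circ$ with
\begin{equation}\label{eq:target}
 M_Pv^\circ=M_Pv^2,\qquad M_Dv^\circ=M_Dv^1
\end{equation}
and
\[
 \|x^\circ-x^1\|\le s,\qquad \|(z^\circ,y^\circ)-(z^2,y^2)\|\le t .
\]
In addition, either one of the bounds $\|w^\circ-w^1\|\le s$ and $\|w^\circ-w^2\|\le t$ can be prescribed.
\end{theorem}
\begin{proof}
Call a complementary solution of \eqref{eq:target} a target. To see that a target exists, put $p=x^2-w^2$ and consider
\[
 \min_x\ \tfrac12(x-p)^TQ(x-p)+(M_Dv^1)^Tx\quad\text{s.t.}\quad Ax=Ax^2,\quad x\ge0 .
\]
The point $x^2$ is feasible. On the feasible set the objective differs by a constant from
\[
 \tfrac12(x-p-w^1)^TQ(x-p-w^1)+(z^1)^Tx\ \ge\ 0.
\]
So there is a KKT pair $(x,y)$. Together with its reduced costs $z$ and $w=x-p$ it forms a target $v$.

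Decompose $d=v-v^1=h+e$ by Lemma~\ref{le:dec}. As $M_Dd=0$, we have $\|e\|\le s$. By \eqref{eq:ker}, each of the vectors
\[
 (h_x,0,0,0),\qquad(0,h_z,0,h_y),\qquad(0,0,h_w,0)
\]
lies in the kernel of $M$. Moreover $h_x^Td_z=h_x^T(Qd_w-A^Td_y)=0$, so all products $h_{x,i}d_{z,i}$ vanish by~\eqref{eq:signs}. If $h_{x,i}\ne0$, we therefore have $z_i=z_i^1$ and $x_i\ne x_i^1$. One of $x_i,x_i^1$ is then positive, and hence $z_i=0$. It follows that $x-h_x$ is orthogonal to $z$. It is also nonnegative, since it lies componentwise between $x$ and $x^1$. Thus $v'=v-(h_x,0,h_w,0)$ is a target with $\|(x',w')-(x^1,w^1)\|\le s$.

Next decompose $d=v'-v^2=h+e$. Now $M_Pd=0$, so $\|e\|\le t$ and $d_x^Th_z=-(Ad_x)^Th_y=0$. The same argument with the roles of $x$ and $z$ exchanged shows that $z'-h_z$ is nonnegative and orthogonal to $x'$. Hence both $v'-(0,h_z,0,h_y)$ and $v'-(0,h_z,h_w,h_y)$ are targets with the required bounds on $x$, $z$ and $y$. The first satisfies $\|w^\circ-w^1\|\le s$, and the second satisfies $\|w^\circ-w^2\|\le t$.
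\end{proof}

\begin{example}[Two scales]
Minimize $\delta x_1$ subject to $x_1+x_2=1$ and $x\ge0$, with a small $\delta>0$. The point $x=(1,0)$ with $z=w=0$ and $y=0$ is a $(0,\delta)$-solution, but the minimizer is $(0,1)$. If all variables are magnified by $1/\delta$ to make the residual visible, the correction has size $1/\delta$. This is unbounded although the matrices are fixed. The correction has size one if $x$ is measured on the scale $1$ and $(z,y)$ on the scale $\delta$.
\end{example}

\section{Iterative Refinement with Bounded Subproblems}\label{sec:alg}

Algorithm~\ref{alg:lin} is a refinement procedure for linear systems
\begin{equation}\label{eq:lin}
 Eu=g,\qquad u_i\ge0\quad(i\in I),
\end{equation}
where $E$ is a submatrix of $M$. The \emph{violation} of a vector $u$ is the largest of the numbers $\|Eu-g\|$ and $-u_i$, $i\in I$. Algorithm~\ref{alg:main} applies it to the systems
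\begin{equation}\label{SB}\tag{$S_B$}
 Mv=(b,0,c),\qquad x,z\ge0,\qquad x_i=0\ \ (i\notin B),\qquad z_i=0\ \ (i\in B)
\end{equation}
for $B\subseteq\{1,\dots,n\}$. These have the form \eqref{eq:lin} once the fixed variables are deleted, and all their solutions are $(0,0)$-solutions.

\begin{algorithm}[ht]
\caption{Linear Refinement}\label{alg:lin}
\begin{algorithmic}[1]
\State \textbf{Input:} a system \eqref{eq:lin}, a number $t_0>0$, a vector $u_0$ of violation at most $t_0$
\For{$k\gets0,1,2,\dots$}
\State $\ell_i\gets\max\{-u_{k,i}/t_k,\,-2K^2\}$ for $i\in I$, and $\ell_i\gets-2K^2$ for $i\notin I$
\State call the solver on
\Statex \qquad\qquad $\min\{0:\ Ed=(g-Eu_k)/t_k,\ \ d+d'=2K^2\one,\ \ d\ge\ell,\ \ d'\ge0\}$
\State \textbf{fail} unless it returns $(\bar d,\bar d')$ satisfying all constraints within $\epsilon$
\State $u_{k+1}\gets u_k+t_k\bar d$, \quad $t_{k+1}\gets\epsilon t_k$
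\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Bounded QP Refinement}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} \eqref{P} with $l=0$, the bound $K$, the solver tolerances $\epsilon$ and $\sigma$
\For{$j\gets1,2,\dots$}
\If{\eqref{P} is given as convex}
\State compute a $(\delta_j,\delta_j)$-solution $v$ by Theorem~\ref{th:double} with $k=2^j$, $\delta_j=\rho2^{-k}$
\Else
\State compute the $j$-th $(\delta_j,\delta_j)$-solution $v$ of Lemma~\ref{le:nonconvex}
\EndIf
\State $B\gets\{i:x_i>0\}$
\State run Algorithm~\ref{alg:lin} on \eqref{SB} from $v$ with $t_0=\delta_j$ until it fails
\EndFor
\end{algorithmic}
\end{algorithm}

Each round of Algorithm~\ref{alg:main} computes a candidate (\textit{Lines 3--6}) and reads off an active set (\textit{Line 7}). The candidate is then refined on this active set for as long as possible (\textit{Line 8}). We will see that this refinement fails if and only if \eqref{SB} is infeasible. We let the algorithm run indefinitely and denote by $(x_k,y_k)$ the $(x,y)$-part of the latest candidate or refined vector after $k$ solver calls in total.

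The solver is described by the accuracy conditions of~\cite{WSG}, which we impose on a bounded range only.

\begin{assumption}[QP solver of bounded range]\label{as:oracle}
There are rational numbers $\epsilon\in(0,1)$ and $\sigma\ge0$ such that the following holds with
\[
 R=(1+\sigma)(4K)^{22}.
\]
Suppose the solver is given a convex QP $(Q',A',c',b',l')$ with at most $R$ variables, at most $R$ equations, and data of absolute value at most $R$. If this QP has a KKT pair of norm at most $R$, the solver returns a rational pair $(\bar x,\bar y)$ such that, with $\bar z=Q'\bar x+c'-A'^T\bar y$,
\begin{equation}\label{eq:oracle}
 \|A'\bar x-b'\|\le\epsilon,\qquad \bar x\ge l'-\epsilon\one,\qquad \bar z\ge-\epsilon\one,\qquad |\bar z^T(\bar x-l')|\le\sigma .
\end{equation}
On all other inputs it returns an arbitrary pair or reports failure.
\end{assumption}

This assumption is in force for the rest of the section. We put $K_1=3K^2/(1-\epsilon)$. Constants hidden in $O(\cdot)$ depend only on $\epsilon$. The first lemma follows the LP analysis in~\cite{GSW,GS}, with a box added to keep the subproblems in range.

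\begin{lemma}[Linear refinement]\label{le:lin}
Every iterate $u_k$ of Algorithm~\ref{alg:lin} has violation at most $t_0\epsilon^k$ and satisfies $\|u_k-u_0\|\le K_1t_0$. If \eqref{eq:lin} is feasible, the algorithm never fails, and there is a solution $u^*$ with $\|u_k-u^*\|\le K_1t_0\epsilon^k$ for all $k$.
\end{lemma}
\begin{proof}
An answer that passes \textit{Line 5} gives $u_{k+1}$ a violation of at most $\epsilon t_k=t_{k+1}$. It also satisfies $\|\bar d\|\le2K^2+2\epsilon\le3K^2$. Hence $\|u_{k+1}-u_k\|\le3K^2t_0\epsilon^k$. Summing this geometric series proves all claims except the absence of failures.

Suppose \eqref{eq:lin} has a solution $u'$. Let $\tilde u$ arise from $u_k$ by raising the negative entries in $I$ to zero. Then $\|\tilde u-u_k\|\le t_k$ and $\|E\tilde u-g\|\le(1+K)t_k$. Decompose $u'-\tilde u=h+e$ by Lemma~\ref{le:dec}. The vector $\tilde u+e$ satisfies the equations and lies componentwise between $\tilde u$ and $u'$, so it solves \eqref{eq:lin}. Its distance from $u_k$ is at most $(1+K+K^2)t_k\le2K^2t_k$. Thus $d=(\tilde u+e-u_k)/t_k$ and $d'=2K^2\one-d$ are feasible in \textit{Line 4}. With zero multipliers they form a KKT pair of norm at most $4K^2$. The dimensions and data are at most $2K^2$ in absolute value. So Assumption~\ref{as:oracle} applies, and the answer passes \textit{Line 5}.
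\end{proof}

The last condition in \eqref{eq:oracle} allows cancellation between terms of different signs, and nothing is assumed about the size of $\bar y$. On a box it still controls the objective value.

\begin{lemma}[Minimization over a box]\label{le:box}
Let $\Phi$ be a convex quadratic function on $\mathbb R^N$ with Hessian $H$, and let $D\ge\max\{1,\|H\|,\|\nabla\Phi(0)\|\}$. Let $-\one\le\ell\le0$, $0<\tau\le1$ and $S=(\sigma+15ND)/\tau$. If $2SD\le R$, then one solver call yields a point of the box $[\ell,\one]$ that minimizes $\Phi$ on this box up to an error $\tau$.
\end{lemma}
\begin{proof}
We call the solver on
\[
 \min\ \tfrac12U^THU+S\,\nabla\Phi(0)^TU\quad\text{s.t.}\quad U+U'=S\one,\quad U\ge S\ell,\quad U'\ge0 .
\]
Let $u^\circ$ minimize $\Phi$ on the box. Then $(U,U')=S(u^\circ,\one-u^\circ)$ with the multiplier $-S\,\nabla\Phi(u^\circ)^-$ is a KKT pair. Its norm, the data and the dimensions are at most $2SD$, so \eqref{eq:oracle} holds.

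Divide the answer by $S$ to obtain $(u,u')$ and a multiplier $\lambda$. Put $g=\nabla\Phi(u)$, $\pi=g-\lambda$ and $\pi'=-\lambda$. Since $S\ge1$, all entries of $u-\ell$, $u'$, $\pi$, $\pi'$ are at least $-1/S$, and
\[
 \|u+u'-\one\|\le1/S,\qquad \pi^T(u-\ell)+\pi'^Tu'\le\sigma/S .
\]
With $\theta=\min\{\pi,\pi'\}\ge-\one/S$ we have $\pi=g^++\theta$ and $\pi'=g^-+\theta$. Because $0\le u-\ell+u'\le3\cdot\one$, this gives
\[
 (g^+)^T(u-\ell)+(g^-)^Tu'\le(\sigma+3N)/S .
\]
The point $u$ is within distance $2/S$ of the box. In particular it lies in $[-3,3]^N$, where $\|\nabla\Phi\|\le4D$. By convexity,
\[
 \Phi(u)-\Phi(u^\circ)\le g^T(u-u^\circ)\le(g^+)^T(u-\ell)+(g^-)^T(\one-u)\le(\sigma+3N+4ND)/S .
\]
Projecting $u$ onto the box adds at most $8ND/S$. The total error is at most $\tau$.
\end{proof}

We can now describe the exchange step. It nearly preserves the smaller of two primal residuals and the smaller of two dual residuals. The ratio between the primal and the dual scale is arbitrary.

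\begin{lemma}[Exchange step]\label{le:exchange}
Let $Q\succeq0$. Let $v^1$ be an $(\alpha_1,\beta_1)$-solution and $v^2$ an $(\alpha_2,\beta_2)$-solution, where $0<\alpha_2\le\alpha_1$ and $0<\beta_1\le\beta_2$. Then one solver call yields an $(\alpha_2+\alpha_1/8,\ \beta_1+\beta_2/8)$-solution.
\end{lemma}
\begin{proof}
\emph{Scaling.} Put $s=2K\alpha_1$, $t=2K\beta_2$ and $\mu=\min\{s,t\}$. Let $w^0=w^1$ if $s\le t$, and $w^0=w^2$ otherwise. For $u=(\xi,\zeta,\omega,\eta)\in\mathbb R^N$ define
\[
 v(u)=(x^1+s\xi,\ z^2+t\zeta,\ w^0+\mu\omega,\ y^2+t\eta),\qquad
 r(u)=\begin{pmatrix}M_P(v(u)-v^2)/s\\ M_D(v(u)-v^1)/t\end{pmatrix}.
\]
The map $r$ is affine, say $r(u)=\hat Mu-p$, and its three blocks are
\begin{equation}\label{eq:blocks}
 r_1=A\xi-p_1,\qquad r_2=Q\xi-\tfrac\mu sQ\omega-p_2,\qquad r_3=A^T\eta+\zeta-\tfrac\mu tQ\omega-p_3 .
\end{equation}
Since $\mu/s$ and $\mu/t$ are at most one, $\|\hat M\|\le K$ and $\|\hat M^T\|\le K^2$.

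The vectors $x^1/s$ and $z^2/t$ may be very large. We replace them by $a=\min\{x^1/s,2\cdot\one\}$ and $a'=\min\{z^2/t,2\cdot\one\}$, and define
\[
 \mathcal B=\{u:\ \|u\|\le1,\ \xi\ge-a,\ \zeta\ge-a'\},\qquad \Gamma(u)=(a+\xi)^T(a'+\zeta).
\]
Theorem~\ref{th:prox} provides $u^\circ$ with $\|u^\circ\|\le1$ such that $r(u^\circ)=0$ and $v^\circ=v(u^\circ)$ is complementary. In particular $\|p\|\le K$. We have $a+\xi^\circ=\min\{x^\circ/s,\,2\cdot\one+\xi^\circ\}$, which lies between $0$ and $x^\circ/s$. Likewise $0\le a'+\zeta^\circ\le z^\circ/t$. Therefore $u^\circ\in\mathcal B$ and $\Gamma(u^\circ)=0$.

\emph{The subproblem.} The function $\Gamma$ is not convex, but \eqref{eq:blocks} gives
\[
 \xi^T\zeta=\xi^T(p_3+r_3)-\eta^T(p_1+r_1)+\tfrac\mu t\,\omega^T(p_2+r_2)+\tfrac{\mu^2}{st}\,\omega^TQ\omega .
\]
Dropping the terms that contain $r$ leads to the convex quadratic function
\[
 G(u)=a^Ta'+a^T\zeta+a'^T\xi+p_3^T\xi-p_1^T\eta+\tfrac\mu t\,p_2^T\omega+\tfrac{\mu^2}{st}\,\omega^TQ\omega .
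\]
On $\mathcal B$ it satisfies $|\Gamma-G|\le\|r\|_1\le\sqrt K\|r\|_2$. Let
\[
 \tau=2^{-10}K^{-5},\qquad \Phi(u)=G(u)+\|r(u)\|_2^2/\tau .
\]
Then $\Phi$ is convex and $\Phi(u^\circ)=0$. Its Hessian and its gradient at zero have norm at most $2K+2K^3/\tau\le D:=2^{12}K^8$. In Lemma~\ref{le:box} we thus have $S\le(1+\sigma)2^{26}K^{14}$ and $2SD\le(1+\sigma)2^{39}K^{22}\le R$. So one call yields $u\in\mathcal B$ with $\Phi(u)\le\tau$.

\emph{Rounding.} At this point $u$ we have
\[
 \Gamma+\frac{\|r\|_2^2}{\tau}\le\tau+\sqrt K\|r\|_2\le\tau+\frac{K\tau}2+\frac{\|r\|_2^2}{2\tau},
\]
and hence $\Gamma+\|r\|_2^2/(2\tau)\le K\tau$. Put $\nu=\sqrt{K\tau}=1/(32K^2)$. As $\Gamma\ge0$ on $\mathcal B$, we obtain $\|r\|\le\nu$ and $\Gamma\le\nu^2$. For each $i$, one of the nonnegative numbers $a_i+\xi_i$ and $a_i'+\zeta_i$ is therefore at most $\nu$.

If $a_i+\xi_i\le\nu$, then $a_i<2$, so $a_i=x_i^1/s$. We lower $\xi_i$ to $-a_i$, which makes the entry $x_i$ of $v(u)$ zero. Otherwise we lower $\zeta_i$ to $-a'_i$, which makes $z_i$ zero for the same reason. The inequalities $\xi\ge-a$ and $\zeta\ge-a'$ are preserved, so $v(u)$ is now complementary. Each entry of $u$ has changed by at most $\nu$, and thus $\|r(u)\|\le(1+K)\nu\le1/(16K)$. By the definition of $r$ this means
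\[
 \|M_P(v(u)-v^2)\|\le\alpha_1/8,\qquad\|M_D(v(u)-v^1)\|\le\beta_2/8 .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{theorem}[Double scaling]\label{th:double}
Let $Q\succeq0$ and $\rho=2KK_1\max\{1,\|b\|,\|c\|\}$. For every integer $k\ge1$, a $(\rho2^{-k},\rho2^{-k})$-solution can be computed with
\[
 k^2+2\left\lceil\frac{k\log4}{\log(1/\epsilon)}\right\rceil
\]
solver calls.
\end{theorem}
\begin{proof}
Since \eqref{P} has a KKT pair, the two systems
\[
 Ax=b,\ \ x\ge0\qquad\text{and}\qquad A^Ty+z-Qw=c,\ \ z\ge0
\]
are feasible. On each of them we run $\lceil k\log4/\log(1/\epsilon)\rceil$ iterations of Algorithm~\ref{alg:lin}, starting from zero with $t_0=\max\{1,\|b\|,\|c\|\}$. Then we raise the negative entries of $x$ and $z$ to zero. By Lemma~\ref{le:lin}, the results $x$ and $(z,w,y)$ have norm at most $K_1t_0$ and satisfy their equations within $(1+K)t_04^{-k}$. Hence $v^P=(x,0,x,0)$ is a $(\rho4^{-k},\rho)$-solution, and $v^D=(0,z,w,y)$ is a $(\rho,\rho4^{-k})$-solution.

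We now fill a grid with $(\alpha_{ij},\beta_{ij})$-solutions $v^{i,j}$, where
\[
 \alpha_{ij}=\rho\,2^j4^{-i},\qquad\beta_{ij}=\rho\,2^i4^{-j}.
\]
On the boundary we take $v^{i,0}=v^P$ and $v^{0,j}=v^D$ for $1\le i,j\le k$. For $1\le i,j\le k$ we proceed by increasing $i+j$. By induction, $v^1=v^{i-1,j}$ is a $(4\alpha_{ij},\beta_{ij}/2)$-solution and $v^2=v^{i,j-1}$ is an $(\alpha_{ij}/2,4\beta_{ij})$-solution. Lemma~\ref{le:exchange} turns them into an $(\alpha_{ij},\beta_{ij})$-solution $v^{i,j}$. After $k^2$ exchange steps we reach $v^{k,k}$, and $\alpha_{kk}=\beta_{kk}=\rho2^{-k}$.
\end{proof}

The vectors $b$ and $c$ enter this bound only through their norms. The exchange steps with equal $i+j$ are independent, so the grid can be filled in $2k-1$ parallel rounds. For positive definite $Q$, \eqref{eq:pd} turns the residual bound into the error bound $\|x-x^*\|\le K\rho2^{-k}$.

For indefinite $Q$ we use Theorem~\ref{th:double} to carry out the classical projected gradient method with inexact projections.

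\begin{lemma}[Candidates for nonconvex QPs]\label{le:nonconvex}
For every symmetric $Q$ one can compute positive numbers $\delta_j\to0$ and $(\delta_j,\delta_j)$-solutions, $j=1,2,\dots$, each with finitely many solver calls.
\end{lemma}
\begin{proof}
Let $x^0=0$. For $j\ge1$ put $c_j=\nabla f(x^{j-1})/K-x^{j-1}$, and let $\hat x^j$ be the minimizer of
\[
 \min_x\ \tfrac12x^Tx+c_j^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0 .
\]
The constant $K$ is valid for this QP as well. By Theorem~\ref{th:double} we can compute a $(2^{-j},2^{-j})$-solution $(x^j,z,w,y)$ of it, and \eqref{eq:pd} gives $\|x^j-\hat x^j\|\le K2^{-j}$. Moreover $A^Ty+z=x^j+c_j+e$ with $\|e\|\le2\cdot2^{-j}$.

The candidate for \eqref{P} is $v=(x^j,Kz,x^j,Ky)$. It is complementary, its primal residual is at most $2^{-j}$, and
\[
 M_Dv-c=K(x^j-x^{j-1})-Q(x^j-x^{j-1})+Ke .
\]
So $v$ is a $(\delta_j,\delta_j)$-solution for $\delta_j=2K(\|x^j-x^{j-1}\|+2^{-j})$.

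It remains to show that the steps tend to zero. For $j\ge1$ let $d_j=\hat x^{j+1}-\hat x^j$ and $p_j=x^j-\hat x^j$. Since $\hat x^j$ is feasible, the optimality of $\hat x^{j+1}$ gives $(\hat x^{j+1}+c_{j+1})^Td_j\le0$, that is,
\[
 \nabla f(\hat x^j)^Td_j\le-K\|d_j\|_2^2+(Kp_j-Qp_j)^Td_j .
\]
With $\|Q\|_2\le\|Q\|\le K$ we obtain
\[
 f(\hat x^{j+1})-f(\hat x^j)\le-\tfrac K2\|d_j\|_2^2+2K\|p_j\|_2\|d_j\|_2\le-\tfrac K4\|d_j\|_2^2+4K\|p_j\|_2^2 .
\]
The values $f(\hat x^j)$ are bounded below and $\sum_j\|p_j\|_2^2$ is finite. Hence $d_j\to0$, and therefore $\delta_j\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Rate of convergence]\label{th:main}
Let \eqref{P} be feasible and bounded below, with an arbitrary symmetric matrix $Q$, and let the solver satisfy Assumption~\ref{as:oracle}. Then there are a KKT pair $(x^*,y^*)$ and an integer $k_0$ such that the iterates of Algorithm~\ref{alg:main} satisfy
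\[
 \|(x_k,y_k)-(x^*,y^*)\|\le\epsilon^{\,k-k_0}\qquad\text{for all }k\ge k_0,
\]
where $k$ counts all solver calls. If $Q\succeq0$ and the candidates are computed in \textit{Line 4}, then $x^*$ is optimal and $k_0=O\big((L+\log K)^2\big)$.
\end{theorem}
\begin{proof}
The least violation of a system \eqref{SB} is the optimal value of an LP, so it is attained. It is therefore positive if the system is infeasible. Let $\delta_*>0$ be the minimum of $1$ and of these values over the finitely many infeasible systems.

The candidate of round $j$ has $x_i=0$ for $i\notin B$ and $z_i=0$ for $i\in B$, and it violates \eqref{SB} by at most $\delta_j$. So it is a valid input for Algorithm~\ref{alg:lin}. If \eqref{SB} is infeasible, Lemma~\ref{le:lin} shows that \textit{Line 8} fails after at most
\begin{equation}\label{eq:fail}
 1+\max\left\{0,\frac{\log(\delta_j/\delta_*)}{\log(1/\epsilon)}\right\}
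\end{equation}
calls. If $\delta_j<\delta_*$, then \eqref{SB} is feasible. Since $\delta_j\to0$, there is a first round $J$ with a feasible system. Let $k_1$ be the number of calls made before \textit{Line 8} of this round. By Lemma~\ref{le:lin} the round never ends, and for $k\ge k_1$ the iterate is within $K_1\delta_J\epsilon^{k-k_1}$ of a fixed solution of \eqref{SB}. This solution gives a KKT pair. The first claim follows with
\[
 k_0=k_1+\max\left\{0,\left\lceil\frac{\log(K_1\delta_J)}{\log(1/\epsilon)}\right\rceil\right\}.
\]

Now let $Q\succeq0$, so that KKT pairs are optimal. Write the LP for the least violation in the original, untranslated variables. It contains each input number a bounded number of times, and its other nonzero coefficients are $O(n+m)$ entries $\pm1$. All its subdeterminants therefore have numerators and denominators bounded by $2^{O(L)}$, and Cramer's rule gives $\delta_*\ge2^{-O(L)}$.

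Put $\Lambda=L+\log K$. Then $\log\rho=O(\Lambda)$, and $\delta_j=\rho2^{-2^j}$ implies $2^J=O(\Lambda)$. The candidate of round $j$ costs $O(4^j)$ calls by Theorem~\ref{th:double}, and \eqref{eq:fail} is $O(\Lambda)$. Hence $k_1=O(4^J+J\Lambda)=O(\Lambda^2)$, and $k_0=k_1+O(\Lambda)$.
\end{proof}

With the choice of $K$ from Cramer's rule, the bound for convex QPs is $k_0=O(L^2)$.

\begin{remark}[Nonconvex QPs]
For indefinite $Q$ the limit is a KKT pair, but it need not be a local minimizer. We do not claim a polynomial bound on $k_0$ in this case. Such a bound is not to be expected: our subproblems are solvable in polynomial time, while computing a KKT point of a box-constrained QP is CLS-complete~\cite{FGHS}.
\end{remark}

\section{Sharpness and Precision}\label{sec:sharp}

We first show that the square root in \eqref{eq:old} is a property of IQPR and cannot be removed by a better analysis. It has the same origin as the square-root term in the error bound of Mangasarian and Shiau~\cite{MS}, namely the lack of strict complementarity.

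\begin{example}[Rate of IQPR]
IQPR makes its $k$-th call with a scaling factor $\Delta_{k-1}$, where $\Delta_0=1$. Under \eqref{eq:oracle} the result can be any point with primal and dual violations at most $t_k=\epsilon/\Delta_{k-1}$ and complementarity violation at most $\sigma/\Delta_{k-1}^2$. If the larger of the first two violations equals $t_k$, the scaling rule of~\cite{WSG} sets $\Delta_k=\Delta_{k-1}/\tilde\epsilon$. Consider the strictly convex QP
\[
 \min\ \tfrac12(x_1-1)^2+\tfrac12x_2^2\quad\text{s.t.}\quad x\ge0
\]
with minimizer $(1,0)$, and let the $k$-th iterate be
\[
 \big(1-t_k,\ \sqrt{t_k(1-t_k)}\,\big).
\]
This point is feasible and has reduced costs $(-t_k,\sqrt{t_k(1-t_k)})$. Its dual violation is $t_k$ and its complementarity violation is zero. So the sequence is admissible, $t_k=\epsilon\tilde\epsilon^{\,k-1}$, and the error is at least $\sqrt{\epsilon(1-\epsilon)}\,\tilde\epsilon^{\,(k-1)/2}$. For $\sigma>0$ the square roots can be replaced by nearby rational numbers.

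The theorem in~\cite{WSG} is worded as a bound on the quotient of consecutive errors, but it has to be read as~\eqref{eq:old}. Indeed, for $\sigma\ge\epsilon^2$ the point $(1,-t_k)$ is admissible too, and alternating between the two choices makes these quotients unbounded. Theorem~\ref{th:main} is a statement of the same R-linear kind as~\eqref{eq:old}.
\end{example}

\begin{example}[Limit of residual correction]
Minimize $\frac12x^2$ subject to $x=1$ and $x\ge0$. Consider any scheme that passes the equation $d=\Delta_k(1-x_k)$ to the solver and sets $x_{k+1}=x_k+\bar d/\Delta_k$. The solver may miss this equation by $\epsilon$, and then $|x_{k+1}-1|=\epsilon/\Delta_k$. If the scaled residual is at most one, as in IQPR and in Algorithm~\ref{alg:lin}, it follows that $|x_{k+1}-1|\ge\epsilon|x_k-1|$. If the whole range is used, the factor is still at least $\epsilon/R$. Since $R$ does not depend on $\epsilon$, the exponent of $\epsilon$ in Theorem~\ref{th:main} is best possible among such schemes.
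\end{example}

\begin{remark}[Word length]
For $\sigma>0$, Assumption~\ref{as:oracle} can be met with answers in a fixed number format. The expressions in \eqref{eq:oracle} are polynomials of degree at most three in the data and the answer. On the admissible range their Lipschitz constants are polynomial in $R$. An exact KKT pair of norm at most $R$, rounded to a number of bits proportional to $\log(R/\min\{\epsilon,\sigma\})$, is therefore an admissible answer. The input may be rounded to this length as well, because that changes the expressions by only a fraction of the tolerances.

No fixed binary format can meet \eqref{eq:oracle} on an unlimited range, even for fixed matrices. For $\min\{\frac32x^2-x:x\ge-T\}$ with $T>0$, the conditions force $\bar x>0$ and $|3\bar x-1|\le\sigma/T$. A finite set of binary fractions cannot achieve this for all $T$.
\end{remark}

The range $R$ has to grow with the condition of the matrices in our analysis. In the examples of~\cite{GN} the matrix entries are themselves powers of $1/\epsilon$, so $K$ is large there, and our results do not promise small subproblems for them.

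\section{Conclusion}\label{sec:concl}

We have shown that a convex QP solver with tolerance $\epsilon$ and a bounded range suffices to approximate a KKT pair of any feasible and bounded QP at the linear rate $\epsilon$. Compared with~\cite{WSG}, this doubles the guaranteed number of digits per call in the final phase, includes the dual iterates, and removes the convexity assumption.

These gains have a cost. The rate is preceded by a start-up phase, and the subproblems do not have the original matrices $Q$ and $A$, but larger ones assembled from them. We have not optimized the exponent in $R$, which is far too large for a literal use in double precision, and we report no computational results. It remains open whether the term $k^2$ in Theorem~\ref{th:double} can be reduced to $O(k)$. This would shorten the start-up phase for convex QPs to a nearly linear number of calls.

\begin{thebibliography}{99}\small

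\bibitem{AGOT} R.~K. Ahuja, A.~V. Goldberg, J.~B. Orlin, and R.~E. Tarjan. Finding minimum-cost flows by double scaling. \emph{Math. Program.}, 53:243--266, 1992.

\bibitem{CHTV} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.

\bibitem{CLM} B.~Cui, H.~Li, and X.~Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

\bibitem{DNV} D.~Dadush, B.~Natura, and L.~A. V\'egh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In \emph{Proc. FOCS}, 2020. arXiv:2009.04942.

\bibitem{Dorn} W.~S. Dorn. Duality in quadratic programming. \emph{Quart. Appl. Math.}, 18:155--162, 1960.

\bibitem{ENG} L.~Eifler, J.~Nicolas-Thouvenin, and A.~Gleixner. Combining precision boosting with LP iterative refinement for exact linear optimization. arXiv:2311.08037, 2023.

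\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{Proc. STOC}, 2024.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{GS} A.~Gleixner and D.~E. Steffy. Linear programming using limited-precision oracles. \emph{Math. Program.}, 183:525--554, 2020.

\bibitem{GSW} A.~M. Gleixner, D.~E. Steffy, and K.~Wolter. Iterative refinement for linear programming. \emph{INFORMS J. Comput.}, 28:449--464, 2016.

\bibitem{GSa} F.~Granot and J.~Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. \emph{Math. Program.}, 46:225--236, 1990.

\bibitem{GSb} F.~Granot and J.~Skorin-Kapov. Some proximity and sensitivity results in quadratic integer programming. \emph{Math. Program.}, 47:259--268, 1990.

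\bibitem{GN} H.~Graven and G.~Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419, 2026.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{KT} D.~Klatte and G.~Thiere. Error bounds for solutions of linear equations and inequalities. \emph{ZOR -- Math. Methods Oper. Res.}, 41:191--214, 1995.

\bibitem{MS} O.~L. Mangasarian and T.-H. Shiau. Error bounds for monotone linear complementarity problems. \emph{Math. Program.}, 36:81--89, 1986.

\bibitem{Roc} R.~T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem{WSG} T.~Weber, S.~Sager, and A.~Gleixner. Solving quadratic programs to high precision using scaled iterative refinement. \emph{Math. Program. Comput.}, 11:421--455, 2019. arXiv:1803.07178.

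\bibitem{Wil} J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.

\end{thebibliography}
\end{document}
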